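# Learning Market Segments under Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trial-offer market with several consumer segments, the value of segmenting the market and of displaying past purchases depends on how the segments differ. This paper asks whether a firm can learn this from its own anonymous log of trials and purchases while the purchase counts are on display. The firm knows the position visibilities, which are positive and not all equal, and may change its ranking adaptively. A product with $d$ purchases has $d^r$ added to its appeal, where $0<r\le1$ is known. We determine exactly which pairs of markets can be told apart with certainty. For $r>1/2$, which includes the standard linear signal, only the average qualities and the average outside option can be learned, whatever the ranking policy. Among markets with at most $K$ segments that satisfy a generic no-ties condition, the value of the signal can be learned if and only if $r\le1/(4K-2)$. For $K\ge2$, the value of segmentation can be learned if and only if $r\le1/(4K-4)$. When $r\le 1/(4K-2)$, the minimax error in estimating bounded, well-separated segments from $T$ consumers has order $(\sum_{t\le T}t^{-(4K-2)r})^{-1/2}$. With distinct visibilities and at least $2K+2$ products, generic markets with $K\ge2$ segments can be learned if and only if $r\le1/4$.

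## 1 Introduction

Online platforms steer attention by ranking products and by displaying how often each has been bought. Berbeglia, Berbeglia and Van Hentenryck (2021) studied both instruments in a trial-offer market with $K$ consumer segments. They proved that segmenting the market can multiply long-run sales by as much as $K$. They also proved that a common popularity signal can raise sales by an arbitrary factor or divide them by $K$. The right policy therefore depends on how heterogeneous the consumers are.

A firm that has not yet paid to identify its consumers must judge this from its own records. It has an unlimited supply of data, and it can experiment with its ranking. On the other hand, the signal gradually overwhelms the appeals through which the segments reveal themselves. This paper asks which effect prevails. *Can a firm that displays a popularity signal find out whether it should be displaying it, and whether it should segment?*

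For the linear signal of the original model, it cannot. For weaker signals the answer changes at a sequence of sharp thresholds. The contributions are as follows, all for the model of Section 3.

1. The paper attaches an integer *depth* to certain moments of the segment distribution. It proves that an infinite log reveals the moments of depth at most $1/r$ and nothing more with certainty. The negative half holds for every ranking policy, and a single policy achieves the positive half.

2. It shows that, for $r>1/2$, every market is indistinguishable from a homogeneous one. For $r=1$ and more than $K$ products, a market in which the signal divides sales by nearly $K$ can be indistinguishable from one in which it multiplies them by any prescribed factor.

3. For tie-free markets with at most $K$ segments, it finds the exact thresholds for learning the value of the signal, $r\le 1/(4K-2)$, and the value of segmentation, $r\le1/(4K-4)$ when $K\ge2$.

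4. For bounded, well-separated segments, it determines the minimax estimation rate. The rate is polynomial below the threshold $1/(4K-2)$ and is $1/\sqrt{\log T}$ at the threshold.

5. For full-rank markets with $K\ge2$ segments, at least $2K+2$ products and distinct visibilities, it shows that the threshold is $1/4$, whatever the value of $K$.

Section 2 reviews related work and Section 3 presents the model. Section 4 characterizes what ranking policies can reveal. Section 5 applies this to the segments and their value, and Section 6 concludes. All proofs are in the appendix.

## 2 Related literature

The trial-offer model was proposed by Krumme et al. (2012) to describe the MusicLab experiment of Salganik et al. (2006). Abeliuk et al. (2015) and Van Hentenryck et al. (2016) analyzed ranking policies for homogeneous consumers, and Berbeglia et al. (2021) introduced the segments. Maldonado et al. (2018) studied signals raised to a power $r$. Zhu et al. (2023) proved convergence for two classes of heterogeneous markets with such signals. These convergence and efficiency results take the parameters as given.

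The closest statistical result is due to Le Goff and Soulier (2014, Theorem 8). For a two-colour linear Pólya urn, they show that one path carries bounded Fisher information about the initial weight, which therefore cannot be estimated from that path. Our result for $r=1$ extends this phenomenon to mixed logit choice with adaptive rankings, and gives equivalence of the laws of the entire log. To our knowledge, the thresholds for $r<1$ have no earlier counterpart. That imitation suppresses or slows learning is a familiar theme (Banerjee, 1992; Vives, 1993). The alternative between equivalence and singularity goes back to Kakutani (1948).

Logit mixtures have been identified and learned in settings without feedback (Fox et al., 2012; Chierichetti et al., 2018). We borrow from Fox et al. the idea of reading moments from an expansion of the choice probabilities. It is classical that $2K-1$ moments determine a $K$-point distribution and that $2K-2$ do not (see Lindsay, 1989). The same fact produces the number $4K-2$ in the rates of Heinrich and Kahn (2018) and Wu and Yang (2020) for independent samples. Here it determines whether consistent estimation is possible at all. We also use simultaneous diagonalization as in Leurgans et al. (1993), and a change of clock in the spirit of Athreya and Karlin (1968).

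## 3 The Model

**Motivation.** We consider a firm that shows one popularity signal to all consumers and does not observe their segments. It records everything else, including unsuccessful trials and consumers who try nothing.

**Formalization.** There are $N\ge2$ products. The positions have visibilities $v_1\ge\dots\ge v_N>0$, with $v_1>v_N$. A ranking $\sigma$ puts product $i$ in position $\sigma(i)$. The firm knows $v$ and an exponent $r\in(0,1]$.

A *market* $M$ is a finitely supported probability distribution of triples
$$(a,q,z)\in(0,\infty)^N\times(0,1)^N\times[0,\infty),$$
consisting of appeals, qualities and an outside option. Its atoms are the *segments*, with weights $w_k$. We write $\langle\cdot\rangle$ for the weighted average over segments, and $\bar q=\langle q\rangle$. A market with one segment is *homogeneous*.

Consumers $t=0,1,\dots$ are drawn independently from $M$. Let $d_i^t$ be the number of purchases of product $i$ before consumer $t$, with $d^0=0$, and let $s_i^t=(d_i^t)^r$. A consumer who is shown $\sigma$ tries product $i$ with probability
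$$\frac{v_{\sigma(i)}(a_i+s_i)}{F+A_\sigma},\qquad\text{where}\quad F=\sum_l v_{\sigma(l)}s_l,\quad A_\sigma=\sum_l v_{\sigma(l)}a_l+z. \tag{1}$$
She then buys it with probability $q_i$. The number $A_\sigma$ measures her resistance to the signal. For $r=1$ this is the model of Berbeglia et al. (2021). For $r<1$ we use the power signal of Maldonado et al. (2018), keeping the appeals additive.

The outcome of a visit is $(i,+)$ if $i$ is bought, $(i,-)$ if $i$ is tried but not bought, and $\varnothing$ if nothing is tried. The *log* is the sequence of rankings and outcomes. A *policy* chooses each ranking from the past log, possibly at random.

**Definition 1.** Two markets are *indistinguishable* if, under every policy, the laws of their infinite logs are mutually absolutely continuous. A quantity $\Phi(M)$ is *learnable* on a class of markets if there are a policy and estimators, based on the first $T$ entries of the log, that converge almost surely to $\Phi(M)$ for every $M$ in the class.

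A log may give some evidence in favour of one of two indistinguishable markets, but it never settles the matter. An estimator that converges to a constant in one of them, even in probability, converges to the same constant in the other. Convergence of markets refers to the 1-Wasserstein distance $W$.

**The two decisions.** Let $q_{(1)}\ge\dots\ge q_{(N)}$ be the sorted entries of $q$. Define $\Pi(q)=q_{(1)}$ if $r=1$, and
$$\Pi(q)=\frac{\sum_l v_l^{1+\beta}q_{(l)}^{1+\beta}}{\sum_l v_l^{1+\beta}q_{(l)}^{\beta}},\qquad \beta=\frac r{1-r},$$
if $r<1$. When products are ranked by average quality and the signal is shown, the long-run purchase rate is $\Pi(\bar q)$. For $r=1$ and no ties this is Corollary 1 of Berbeglia et al. (2021), and for $r<1$ it follows from Lemma 2 below.

If each segment gets its own quality ranking and its own signal, the rate is $\langle\Pi(q)\rangle$. If the average quality ranking $\sigma$ is shown with no signal, the rate is $P_0=\langle\sum_i v_{\sigma(i)}a_iq_i/A_\sigma\rangle$. The *value of segmentation* and the *value of the signal* are
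$$\Gamma_{\rm seg}=\frac{\langle\Pi(q)\rangle}{\Pi(\bar q)},\qquad \Gamma_{\rm sig}=\frac{\Pi(\bar q)}{P_0}.$$

For uniform statements, let $\mathcal B_\epsilon$ be the compact set of markets in which every segment has
$$w_k\ge\epsilon,\qquad a_i\in[\epsilon,1/\epsilon],\qquad q_i\in[\epsilon,1-\epsilon],\qquad z\in\{0\}\cup[\epsilon,1/\epsilon].$$
Every market lies in some $\mathcal B_\epsilon$. The positive constants $C,c,\delta$, and those implied by $O$ and $\asymp$, may change from line to line. They depend only on $N,v,r,\epsilon$ and the integers $K,\omega$ under discussion.

## 4 Ranking Policies and What They Reveal

### 4.1 Visible moments

Put $u_{i,+}=q_i$ and $u_{i,-}=1-q_i$. When $F>0$, put $h=1/F$ and $x_i=v_{\sigma(i)}s_i/F$. By (1), the outcome probabilities are
$$P(i,\pm)=x_i\Big\langle\frac{u_{i,\pm}}{1+hA_\sigma}\Big\rangle+v_{\sigma(i)}h\Big\langle\frac{u_{i,\pm}a_i}{1+hA_\sigma}\Big\rangle,\qquad P(\varnothing)=h\Big\langle\frac{z}{1+hA_\sigma}\Big\rangle. \tag{2}$$
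Up to known nonzero factors, the coefficients of $h^j$ in (2) are the following quantities.

**Definition 2.** The *moments* of a market, for all rankings $\sigma$ and products $i$, are

- $\langle u_{i,\pm}A_\sigma^j\rangle$ for $j\ge0$ and $\langle u_{i,\pm}a_iA_\sigma^{j-1}\rangle$ for $j\ge1$, which have *depth* $2j$;
- $\langle zA_\sigma^{j-1}\rangle$ for $j\ge1$, which has *depth* $2j-1$.

A moment of depth $\omega$ is *visible* if $\omega r\le1$.

The intuition is that $h$ has order $t^{-r}$, so the coefficient of $h^j$ moves a probability by about $t^{-jr}$. This gives information $t^{-2jr}$ for an outcome of constant probability, and $t^{-(2j-1)r}$ for the rare outcome $\varnothing$. The effective sample size at depth $\omega$ should thus be
$$I_\omega(T)=\sum_{t=1}^T t^{-\omega r},$$
which diverges exactly when $\omega r\le1$. The first lemma shows that no policy can do better.

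**Lemma 1.** *Let $\omega\ge2$, and let $M,M'\in\mathcal B_\epsilon$ agree on all moments of depth less than $\omega$. Under every policy, the Kullback–Leibler divergence between the laws of their first $T$ log entries is at most $C\,W(M,M')^2I_\omega(T)$.*

### 4.2 The probing ranking

To separate the two terms of $P(i,\pm)$, the firm must move $x_i$. It cannot set the counts, but it can steer them. Let $\sigma_t$ and $F_t$ be the ranking and the value of $F$ for consumer $t$. Define an observable clock and the accumulated visibilities by
$$\tau_t=\sum_{t'<t}\frac1{1+F_{t'}},\qquad B_i^t=\sum_{t'<t}\frac{v_{\sigma_{t'}(i)}}{1+F_{t'}}.$$
The clock advances by at most $1$ per consumer. It always tends to infinity, because $F_t\le v_1t$.

**Lemma 2.** *Let $r<1$, $M\in\mathcal B_\epsilon$ and $R\ge1$. Under every policy there is an event $\mathcal E_R$, of probability at least $1-CR^{-\delta}$, on which*
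$$s_i^t=\big((1-r)\bar q_iB_i^t\big)^\beta\big(1+O(R^{-\delta})\big)\qquad\text{for all } i \text{ and all } t \text{ with } \tau_t\ge R.$$

For each ranking $\sigma$ and product $i$, obtain $\sigma^i$ by exchanging $i$ with a product whose position has a different visibility. Concatenate all the pairs $(\sigma^i,\sigma)$ into a list $\pi_0,\dots,\pi_{L-1}$. Fix a large $\lambda\ge2$, depending only on $v$. For $p\in\mathbb Z$, *phase* $p$ is the interval $[\lambda^p,\lambda^{p+1})$, and we set $\pi(\tau)=\pi_{p\bmod L}$ on it. The *probing ranking* shows $\pi(\tau_t)$ to consumer $t\ge1$, and any fixed ranking to consumer $0$.

For $r<1$, put
$$J=\lceil1/r\rceil,\qquad \Lambda=\lambda^L,\qquad R_n=\Lambda^{(J+1)n},\qquad T_n=R_n^{1+\beta}.$$
*Epoch* $n$ consists of the consumers with $R_n\le\tau_t<R_{n+1}$.

**Lemma 3.** *Let $r<1$ and use the probing ranking. For each visible moment $\mu$, of depth $\omega$, there are estimators $\tilde\mu_n$, computed at the end of epoch $n$ and independent of $\epsilon$, such that for all $M\in\mathcal B_\epsilon$ and $y>0$,*
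$$\Pr\big(|\tilde\mu_n-\mu|>y\,I_\omega(T_n)^{-1/2}\big)\le Cy^{-2}+CT_n^{-\delta}.$$
*Moreover, epoch $n$ ends before consumer $CT_n$ with probability at least $1-CT_n^{-\delta}$.*

These lemmas lead to the main result of this section.

**Theorem 1.** *Let $0<r\le1$. Two markets are indistinguishable if and only if they have the same visible moments. Under the probing ranking, every visible moment can be estimated with almost sure convergence in every market.*

### 4.3 The linear signal

For $r>1/2$, only depths $0$ and $1$ are visible.

**Corollary 1.** *Let $1/2<r\le1$. Two markets are indistinguishable if and only if they have the same $\bar q$ and the same $\langle z\rangle$. In particular, every market is indistinguishable from a homogeneous market with arbitrarily prescribed appeals.*

The next proposition shows that this ambiguity covers the whole range of outcomes found by Berbeglia et al. (2021). Its proof adapts their extremal example.

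**Proposition 1.** *Let $r=1$, $N>K\ge2$ and $\eta>0$. There are a $K$-segment market $M$ and a homogeneous market $M'$ that are indistinguishable and satisfy*
$$\Gamma_{\rm seg}(M)>K-\eta,\quad \Gamma_{\rm sig}(M)<\tfrac1K+\eta,\qquad \Gamma_{\rm seg}(M')=1,\quad \Gamma_{\rm sig}(M')>\tfrac1\eta .$$

Thus a firm may be losing most of its sales to its own signal, and no amount of re-ranking will establish this with vanishing error.

## 5 Learning the Segments and Their Value

Two segments that differ only in their qualities produce the same log as their merger, for every $r$. Some condition on ties is therefore needed.

**Definition 3.** A ranking $\sigma$ *separates* a market if $A_\sigma$ takes different values on different segments. A market is *tie-free* if some ranking separates it and the entries of $\bar q$ are distinct. Let $\mathcal M_K$ be the class of tie-free markets with at most $K$ segments.

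Almost every choice of parameters is tie-free.

**Theorem 2.** *On the class $\mathcal M_K$, the following hold.*

1. *For $K\ge1$, the market is learnable if and only if $r\le1/(4K-2)$, and the same is true of $\Gamma_{\rm sig}$. If $1/(4K-2)<r<1$, there are two indistinguishable markets in $\mathcal M_K$, one with $\Gamma_{\rm sig}>1$ and one with $\Gamma_{\rm sig}<1$.*
2. *For $K\ge2$, $\Gamma_{\rm seg}$ is learnable if and only if $r\le1/(4K-4)$.*

The two decisions have different thresholds. With two segments and $r=1/5$, the firm can always learn what segmentation is worth, but it cannot always learn whether its signal helps. The reason is that differences in quality, which make segmentation matter, also supply one additional moment.

We next consider the speed of learning. Let $\mathcal M_{K,\epsilon}$ consist of the markets in $\mathcal M_K\cap\mathcal B_\epsilon$ for which the entries of $\bar q$ are at least $\epsilon$ apart and, for some $\sigma$, the values of $A_\sigma$ on the segments are at least $\epsilon$ apart.

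**Theorem 3.** *Let $r\le1/(4K-2)$. Under the probing ranking there are estimators $\hat M_T$, depending on $K$ and $\epsilon$, such that for all $M\in\mathcal M_{K,\epsilon}$ and $y>0$,*
$$\Pr\big(W(\hat M_T,M)>y\,I_{4K-2}(T)^{-1/2}\big)\le Cy^{-2}+CT^{-\delta}.$$

**Proposition 2.** *The rate in Theorem 3 is optimal. For sufficiently small $\epsilon$, every $T$, every policy and every estimator, some $M\in\mathcal M_{K,\epsilon}$ satisfies*
$$\Pr\big(W(\hat M_T,M)\ge c\,I_{4K-2}(T)^{-1/2}\big)\ge\tfrac14 .$$

The minimax error therefore has order $T^{(2K-1)r-1/2}$ below the threshold, and $(\log T)^{-1/2}$ at it.

The hard instances behind Theorem 2 have segments that lie on a line. One may ask whether a large catalogue with varied tastes is easier. Let $N\ge2K+2$, and define two vectors in $\mathbb R^K$:
$$\alpha=(a_l-a_1)_{2\le l\le K+1},\qquad \alpha'=(a_l-a_{K+2})_{K+3\le l\le2K+2}.$$
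Call a market with exactly $K$ segments *full-rank* if each of $q,\alpha,\alpha'$ takes $K$ linearly independent values on the segments, and $z$ is positive in all segments or in none. Again, almost every choice of parameters qualifies.

**Theorem 4.** *Let $K\ge2$ and $N\ge2K+2$, and let the visibilities be distinct. On the class of full-rank markets with $K$ segments, the market is learnable if and only if $r\le1/4$. If $r>1/4$, every market in this class is indistinguishable from a continuum of others in the class.*

## 6 Conclusions and Future Research

A popularity signal changes what a firm can know about its consumers. Under the linear signal, the information that would tell the firm whether to segment, or to stop displaying the signal, is finite, and experiments with the ranking cannot change this. The firm needs a different instrument, such as hiding the signal from some consumers or obtaining data on who they are. Under weaker signals, moments of the segment distribution become learnable as $r$ reaches $1/2,1/3,1/4,\dots$

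The results have three limitations. The information bound is finite, but its constant can be large when the appeals are large. The probing ranking attains the optimal order in $T$, but its cycle is far too long for practical use and it ignores lost sales. Finally, the thresholds for $r<1$ concern signals that are added to the appeals, as in (1).

It would be interesting to determine what a static ranking reveals when $r<1$, and the least loss of sales at which the optimal rate can be attained.

## Appendix: Proofs

Let $P_t(o)$ be the probability of outcome $o$ for consumer $t$, given the past log and $\sigma_t$. Martingales refer to this filtration. On $\mathcal B_\epsilon$, equation (1) gives
$$P(i,\pm)\asymp\frac{1+s_i}{1+F},\qquad 1+s_i\le C(1+F),\qquad \sum_iP(i,+)\ge c. \tag{3}$$
Also, $P(\varnothing)\asymp1/(1+F)$ if $\langle z\rangle>0$, and $P(\varnothing)=0$ otherwise.

### Proof of Lemma 1

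Write $W=W(M,M')$, $m=\lceil\omega/2\rceil$ and $m'=\lceil(\omega+1)/2\rceil$. Let $\Delta P$ be the difference between the outcome probabilities of the two markets after the same history. Substitute into (2) the identity
$$\frac1{1+hA}=\sum_{j<n}(-hA)^j+\frac{(-hA)^n}{1+hA},$$
choosing $n$ in each term so that the remainder has order $h^m$ in $P(i,\pm)$ and $h^{m'}$ in $P(\varnothing)$.

The lower-order terms involve moments of depth less than $\omega$, so they cancel in $\Delta P$. Each remainder is $h^m$ or $h^{m'}$ times the average of a function of $(a,q,z)$ that is Lipschitz on the parameter box, uniformly in $h$. Since $F>0$ implies $F\ge v_N$, we obtain
$$|\Delta P(i,\pm)|\le CW(1+F)^{-m},\qquad|\Delta P(\varnothing)|\le CW(1+F)^{-m'}.$$
For $F=0$ these bounds follow directly from (1).

The one-step Kullback–Leibler divergence is at most $\sum_o\Delta P(o)^2/P'(o)$, where $P'$ refers to $M'$. By (3), the terms for $(i,\pm)$ are at most
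$$CW^2\frac{(1+F)^{1-2m}}{1+s_i}\le CW^2P(i,+)(1+s_i)^{-2m}.$$
The two markets have the same $\langle z\rangle$, because $\omega\ge2$. Hence the term for $\varnothing$ is either absent or at most
$$CW^2(1+F)^{1-2m'}\le CW^2\sum_iP(i,+)(1+s_i)^{1-2m'}.$$
Both $2m$ and $2m'-1$ are at least $\omega$. The choice of rankings contributes no divergence, so the chain rule bounds the total by
$$CW^2\sum_i\mathbb E\sum_{t<T}\frac{P_t(i,+)}{(1+s_i^t)^{\omega}}=CW^2\sum_i\mathbb E\sum_{0\le n<d_i^T}\frac1{(1+n^r)^{\omega}}.$$
The equality holds because each purchase of $i$ increases $d_i$ by one. Finally, $d_i^T\le T$ and $1+n^r\ge(1+n)^r$, so the last sum is at most $I_\omega(T)$. ∎

### Proof of Lemma 2

We may assume that $R$ is large. Fix $i$ and put
$$\Psi(d)=\sum_{0\le n<d}\frac1{1+n^r},\qquad g_t=\frac{P_t(i,+)}{1+s_i^t},\qquad X_t=\Psi(d_i^t)-\sum_{t'<t}g_{t'}.$$
Then $X$ is a martingale. Its increments have conditional variance at most $g_t$, and $g_t\asymp\tau_{t+1}-\tau_t$ by (3).

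Stop $X$ when the clock first reaches $2^{p+1}$. Doob's inequality shows that $|X|$ exceeds $2^{2p/3}$ before this time with probability at most $C2^{-p/3}$. Sum over $i$ and over all $p$ with $2^{p+1}>\sqrt R$. We obtain an event $\mathcal E_R$, of probability at least $1-CR^{-1/6}$, on which $|X_t|\le\tau_t^{2/3}$ for every product whenever $\tau_t\ge\sqrt R$.

Work on this event, and note that
$$\Psi(d)=\frac{d^{1-r}}{1-r}\big(1+O(d^{-\delta})\big). \tag{4}$$
For $\tau_t\ge\sqrt R$ we have $\Psi(d_i^t)\asymp\tau_t$, and hence $s_i^t\asymp\tau_t^\beta$, for every $i$. By (1), it follows that
$$g_t=\bar q_i\,v_{\sigma_t(i)}(\tau_{t+1}-\tau_t)\big(1+O(R^{-\beta/2})\big).$$
Earlier consumers contribute $O(\sqrt R)$ both to $\sum g_{t'}$ and to $B_i^t$. Since $B_i^t\asymp\tau_t$, we conclude that $\Psi(d_i^t)=\bar q_iB_i^t(1+O(R^{-\delta}))$ whenever $\tau_t\ge R$. Inverting (4) gives the claim. ∎

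### Proof of Lemma 3

We may assume that $n$ is large.

*Step 1: the limiting path.* Define
$$b_l(\tau)=\int_0^\tau v_{\pi(y)(l)}\,dy,\qquad \hat s_l=\big((1-r)\bar q_lb_l\big)^\beta,\qquad \hat F=\sum_lv_{\pi(\tau)(l)}\hat s_l,\qquad \hat x_i=\frac{v_{\pi(\tau)(i)}\hat s_i}{\hat F}.$$
Since $\pi(\Lambda\tau)=\pi(\tau)$, we have
$$\hat F(\Lambda\tau)=\Lambda^\beta\hat F(\tau),\qquad\hat x_i(\Lambda\tau)=\hat x_i(\tau). \tag{5}$$

Consider a phase $p$ in which $\sigma$ follows $\sigma^i$. During this phase, $b_l(\tau)=v_{\sigma(l)}(m_l+\tau-\lambda^p)$, where
$$m_l/\lambda^p=v_{\sigma^i(l)}/v_{\sigma(l)}+O(1/\lambda)$$
and the error depends only on $v$ and $\lambda$. The ratio on the right equals some $\rho\ne1$ for $l=i$, equals $1/\rho$ for the exchanged product, and equals $1$ otherwise. Fix $\lambda$ so large that, for all $\sigma$ and $i$, the number $m_i$ is strictly the largest or strictly the smallest of the $m_l$. Then all the ratios $b_l/b_i$, $l\ne i$, move strictly in the same direction. Hence $\hat x_i$ is strictly monotone during the phase.

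The integral $b_l(\tau_t)$ differs from $B_l^t$ only through the first clock step and the steps that contain a phase boundary. Thus $B_l^t=b_l(\tau_t)+O(\log(2+\tau_t))$. Put $S_n=R_n^\beta=T_n^r$, so that $T_n=R_nS_n$. By Lemma 2, on $\mathcal E_{R_n}$ every consumer of epoch $n$ satisfies
$$F_t=\hat F(\tau_t)\big(1+O(R_n^{-\delta})\big)\asymp S_n,\qquad x_i^t=\hat x_i(\tau_t)+O(R_n^{-\delta}). \tag{6}$$
Counts never decrease, so every consumer up to the end of this epoch advances the clock by at least $c/S_n$. There are therefore at most $CT_n$ of them, which proves the last claim of the lemma.

*Step 2: a regression in each epoch.* Suppose that $\mu$ arises from the coefficient of $h^j$ for outcome $o$ and ranking $\sigma$. Since $\mu$ is visible, $j\le J$. Let $i$ be the product in $o$, with $i=1$ if $o=\varnothing$. In this step and the next, sums over $t$ run over the consumers of epoch $n$ who are shown $\sigma$. Define
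$$\phi_t=\big((S_n/F_t)^e,\ x_i^t(S_n/F_t)^e\big)_{e=0,\dots,J}.$$
Expanding (2) gives $P_t(o)=\phi_t\cdot\gamma+O(F_t^{-J-1})$, where one coordinate of $\gamma$ is a known nonzero constant times $S_n^{-j}\mu$.

Regress the indicator $Y_t$ of outcome $o$ on $\phi_t$ by least squares. Rescale the relevant coordinate to obtain an estimate $\hat\mu_n$, and set $\hat\mu_n=0$ if the regression is undefined.

Let $V_n=T_n^{-1}\sum_t\phi_t\phi_t^\top$. We have
$$\frac1{T_n}=\frac{1+F_t}{S_n}\cdot\frac{\tau_{t+1}-\tau_t}{R_n}.$$
By (5) and (6), on $\mathcal E_{R_n}$ the matrix $V_n$ is within $O(R_n^{-\delta})$ of a Riemann sum, of mesh at most $1/R_n$, for
$$V=\int_1^{R_1}\hat\phi\,\hat\phi^\top\,\hat F\;\mathbf 1\{\pi(\tau)=\sigma\}\,d\tau,\qquad \hat\phi=\big(\hat F^{-e},\ \hat x_i\hat F^{-e}\big)_{e=0,\dots,J}.$$
The integrand is piecewise Lipschitz, so $V_n=V+O(R_n^{-\delta})$.

The matrix $V$ is positive definite. Indeed, a null vector gives polynomials $G,H$ of degree at most $J$ such that $\hat x_iG(1/\hat F)+H(1/\hat F)=0$ throughout the phases in $[1,R_1)$ that show $\sigma$. Take $\tau$ in the phase of $[1,\Lambda)$ in which $\sigma$ follows $\sigma^i$. By (5), the points $\tau,\Lambda\tau,\dots,\Lambda^J\tau$ have the same $\hat x_i$ and $J+1$ different values of $\hat F$. Hence $\hat x_i(\tau)G+H$ is the zero polynomial. By Step 1, $\hat x_i(\tau)$ takes more than one value, so $G=H=0$. Since $V$ depends continuously on $\bar q$, we have $\|V^{-1}\|\le C$ on $\mathcal B_\epsilon$.

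*Step 3: the error in one epoch.* Put $\nu_n=1/S_n$ if $o=\varnothing$, and $\nu_n=1$ otherwise. Define
$$\xi_n=(T_n\nu_n)^{-1/2}\sum_t\phi_t\,\big(Y_t-P_t(o)\big)\,\mathbf 1\{C_1^{-1}\le F_t/S_n\le C_1\}.$$
By (6), we can choose $C_1$ so that all the indicators equal $1$ on $\mathcal E_{R_n}$.

On every sample path, at most $CT_n$ terms are nonzero, because each advances the clock by at least $c/S_n$. Each term has conditional variance at most $C\nu_n$. Hence $\mathbb E|\xi_n|^2\le C$. Different $\xi_n$ are orthogonal, since they are sums of martingale differences over disjoint predictable sets of times.

On $\mathcal E_{R_n}$, the least-squares error is
$$V_n^{-1}\big[(\nu_n/T_n)^{1/2}\xi_n+O(S_n^{-J-1})\big].$$
Put $\kappa_n=T_n^{1-\omega r}$. By the definition of depth, $S_n^{2j}\nu_n/T_n=1/\kappa_n$. Also $S_n^{-J-1}(T_n/\nu_n)^{1/2}\le T_n^{-1/2}$, because $S_n^J\ge T_n$. Therefore, on $\mathcal E_{R_n}$,
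$$\sqrt{\kappa_n}\,(\hat\mu_n-\mu)=\ell\cdot\xi_n+O\big(R_n^{-\delta}(1+|\xi_n|)\big), \tag{7}$$
where $\ell$ is a deterministic vector with $|\ell|\le C$.

*Step 4: averaging the epochs.* With sums over $n/2\le p\le n$, put
$$\kappa_n^*=\sum_p\kappa_p,\qquad\tilde\mu_n=\frac1{\kappa_n^*}\sum_p\kappa_p\hat\mu_p.$$
The events $\mathcal E_{R_p}$ in this range all hold with probability at least $1-CT_n^{-\delta}$. On their intersection, (7) gives
$$\sqrt{\kappa_n^*}\,|\tilde\mu_n-\mu|\le\Big|\sum_p\sqrt{\kappa_p/\kappa_n^*}\;\ell\cdot\xi_p\Big|+C\sum_pR_p^{-\delta}(1+|\xi_p|).$$
The right side has $L^2$ norm at most $C$. For the first term this follows from orthogonality, and for the second from the triangle inequality.

Finally, $\kappa_n^*\asymp I_\omega(T_n)$. Both have order $T_n^{1-\omega r}$ if $\omega r<1$, and order $n$ if $\omega r=1$. Chebyshev's inequality completes the proof. ∎

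### Proof of Theorem 1

Suppose that the visible moments agree. Apply Lemma 1 with the least integer $\omega$ such that $\omega r>1$. The divergences are bounded in $T$, in both directions. Hence the laws of the infinite logs have finite divergence in both directions, and are mutually absolutely continuous.

It remains to estimate the visible moments, since this also distinguishes any two markets in which they differ.

Let $r<1$. Then $I_\omega(T_n)\ge cn$ for every visible depth $\omega$. By Lemma 3, $|\tilde\mu_n-\mu|>n^{-1/4}$ has probability at most $Cn^{-1/2}$. The Borel–Cantelli lemma shows that, almost surely,
$$|\tilde\mu_n-\mu|\le n^{-1/4}\quad\text{for all large }n\in\{1,2,4,8,\dots\}. \tag{8}$$
Every epoch ends in finite time, so we may report the latest estimate along this subsequence.

Let $r=1$. We use Lévy's extension of the Borel–Cantelli lemma: when the sum of the conditional probabilities of adapted events diverges, the number of events that have occurred is almost surely asymptotic to that sum.

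By (3), $P_t(i,\pm)\ge c/(1+t)$, so every $d_i^t$ tends to infinity. It follows from (1) that
$$\frac{P_t(i,+)}{P_t(i,+)+P_t(i,-)}\to\bar q_i,\qquad (1+F_t)P_t(\varnothing)\to\langle z\rangle.$$
Thus the fraction of the trials of $i$ that end in a purchase tends to $\bar q_i$. The number of outcomes $\varnothing$, divided by $\tau_t$, tends to $\langle z\rangle$. These quantities give all the visible moments. ∎

### Proof of Corollary 1

The moments of depth $0$ and $1$ are $\bar q_i$, $1-\bar q_i$ and $\langle z\rangle$. Apply Theorem 1. ∎

### Proof of Proposition 1

Let $M$ have $K$ segments of equal weight, with $z=0$. Segment $k$ gives product $k$ appeal $1$ and quality $1-\epsilon$. It gives every other product $i$ appeal $\epsilon$ and quality $i\epsilon$. For small $\epsilon$, the entries of $\bar q$ are distinct. As $\epsilon\to0$, we have $\Pi(\bar q)\to1/K$, $\langle\Pi(q)\rangle\to1$ and $P_0\to1$.

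Let $M'$ be homogeneous, with quality vector $\bar q$ and $z=0$. Give product $N$ appeal $1$ and every other product appeal $\epsilon$. Since $\bar q_N=N\epsilon$, we have $P_0\to0$ in $M'$. The two markets are indistinguishable by Corollary 1. ∎

### Two tools

The first tool turns identification into estimation.

**Lemma 4.** *Let $r<1$. Let a class of markets be the increasing union of compact sets $\mathcal C_l\subseteq\mathcal B_{1/l}$, on each of which $\Phi$ is continuous. If markets in the class with the same visible moments have the same $\Phi$, then $\Phi$ is learnable on the class.*

*Proof.* Use the probing ranking. At the end of epoch $n\in\{1,2,4,\dots\}$, find the least $l\le n$ such that $\mathcal C_l$ contains a market whose visible moments are all within $n^{-1/4}$ of their estimates. Report $\Phi$ of such a market, or an arbitrary value if there is none.

Suppose that the true market $M$ lies in $\mathcal C_{l_0}$. By (8), the selected markets eventually lie in $\mathcal C_{l_0}$, and their visible moments converge to those of $M$. Every limit point has the same visible moments as $M$, and hence the same $\Phi$. Compactness and continuity give convergence. ∎

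The second tool is the standard construction of distributions with matching moments. Given nodes $\theta_1<\dots<\theta_{2K}$, the divided difference of a function $f$ is
$$\sum_l \frac{f(\theta_l)}{\prod_{l'\ne l}(\theta_l-\theta_{l'})}.$$
It vanishes on polynomials of degree at most $2K-2$, and its coefficients alternate in sign. Normalizing the positive and the negative coefficients gives two distributions with $K$ atoms each, which we call the *matched pair* of the nodes. They agree on polynomials of degree at most $2K-2$, and they disagree on every $f$ whose divided difference is nonzero.

### Proof of Theorem 2

The sets $\mathcal M_{K,1/l}$ are compact, their union is $\mathcal M_K$, and $\Gamma_{\rm sig}$ and $\Gamma_{\rm seg}$ are continuous on each. By Lemma 4, the positive claims reduce to identification.

Let $M,M'\in\mathcal M_K$ have the same visible moments. Assume that $M$ has at least as many segments as $M'$. Choose $\sigma$ that separates $M$, write $A=A_\sigma$, and let $\chi,\chi'$ be the laws of $A$ in the two markets. Their supports together have at most $2K$ points. If $\chi=\chi'$, then $\sigma$ also separates $M'$, by our assumption on the numbers of segments.

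*Part 1, sufficiency.* Let $r\le1/(4K-2)$. Adding the moments for $(i,+)$ and $(i,-)$ shows that $\langle A^j\rangle$ agrees in the two markets for $j\le2K-1$. A Vandermonde system gives $\chi=\chi'$. The values $\langle q_iA^j\rangle$ and $\langle a_iA^j\rangle$, for $j\le K-1$, then determine $q_i$ and $a_i$ on each segment. Finally $z=A-\sum_iv_{\sigma(i)}a_i$. Thus $M=M'$.

*Part 2, sufficiency.* Let $r\le1/(4K-4)$. The signed measure $\chi-\chi'$ annihilates the polynomials of degree at most $2K-2$. So does the signed measure $\zeta_i$ defined by
$$\int f\,d\zeta_i=\langle q_if(A)\rangle_M-\langle q_if(A)\rangle_{M'}.$$
If the supports together have at most $2K-1$ points, all these measures vanish. Then $\sigma$ separates both markets, and $q$ has the same law in both.

Otherwise the supports are disjoint and have $K$ points each. The signed measures on these $2K$ points that annihilate the polynomials of degree at most $2K-2$ form a line. Hence $\zeta_i=c_i(\chi-\chi')$ for a constant $c_i$, and $q_i=c_i$ on every segment of both markets. In either case the law of $q$, and hence $\Gamma_{\rm seg}$, is the same.

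*Part 1, necessity.* Let $r>1/(4K-2)$. Fix qualities $q_1>\dots>q_N$, common to all segments. For $\kappa,\theta>0$, consider the segment
$$a=(1+\kappa\theta,1,\dots,1),\qquad z=0. \tag{9}$$
Draw $\theta$ from either member of the matched pair of the nodes $1,\dots,2K$. Both markets lie in $\mathcal M_K$. Every moment of depth less than $4K-2$ is the average of a polynomial in $\theta$ of degree at most $2K-2$. By Theorem 1, the markets are indistinguishable.

They have the same $\Pi(\bar q)=\Pi(q)$, while
$$P_0=q_1-\Big\langle\frac{\sum_lv_l(q_1-q_l)}{\sum_lv_l+v_1\kappa\theta}\Big\rangle .$$
The divided difference of $1/(y+\theta)$ equals $-1/\prod_l(y+\theta_l)$, which is nonzero for $y>0$. Hence, for every $\kappa>0$, the two markets have different $P_0$ and different $\Gamma_{\rm sig}$.

Now let $r<1$. As $\kappa$ increases from $0$ to $\infty$, the mean of the two values of $P_0$ moves continuously from $\sum_lv_lq_l/\sum_lv_l$ to $q_1$. The number $\Pi(q)$ lies strictly between these limits. Indeed, it is the average of the $q_l$ with the weights $v_l$ multiplied by the strictly decreasing positive factors $(v_lq_l)^\beta$. Choose $\kappa$ so that the mean equals $\Pi(q)$. Then one market has $\Gamma_{\rm sig}>1$ and the other has $\Gamma_{\rm sig}<1$.

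*Part 2, necessity.* Let $r>1/(4K-4)$. Fix $1>c_2>\dots>c_N>0$. For $\theta\in(0,1)$, consider the segment
$$a=(1+\theta,\dots,1+\theta),\qquad q(\theta)=(\theta,c_2,\dots,c_N),\qquad z=0.$$
Every moment of depth less than $4K-4$ is the average of a polynomial in $\theta$ of degree at most $2K-2$.

The function $f(\theta)=\Pi(q(\theta))$ is not a polynomial. For $r=1$ it equals $\max(\theta,c_2)$. For $r<1$ and $\theta>c_2$, there are constants $\gamma_1,\gamma_2>0$ such that
$$f(\theta)-\theta=\frac{\gamma_1(\gamma_2-\theta)}{\theta^\beta+\gamma_1}.$$
The right side is analytic and nonconstant on $(0,\infty)$, and is $o(\theta)$ at infinity. So it is not a polynomial on any interval.

Therefore $f$ has a nonzero divided difference at some $2K$ nodes in $(0,1)$. A small common shift of the nodes preserves this and makes $\langle\theta\rangle$ different from every $c_l$. The matched pair gives two markets in $\mathcal M_K$ that are indistinguishable by Theorem 1. They have the same $\bar q$ and different $\langle\Pi(q)\rangle$, so their values of $\Gamma_{\rm seg}$ differ. ∎

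### Proof of Theorem 3

Let $\mathbf m(M)$ be the vector of moments of depth at most $4K-2$. We claim that
$$W(M,M')\le C\,|\mathbf m(M)-\mathbf m(M')|\qquad\text{on }\mathcal M_{K,\epsilon}. \tag{10}$$
Otherwise there are two convergent sequences of markets along which the ratio of the left side to $|\mathbf m(M)-\mathbf m(M')|$ tends to infinity. Their limits have the same $\mathbf m$, so they coincide by the proof of Theorem 2.

Let the limit have $K_1$ segments and be separated by $\sigma$. Write $A_k$ for the value of $A_\sigma$ on segment $k$. Nearby markets in $\mathcal M_{K,\epsilon}$ also have $K_1$ segments, with nearby parameters. The map
$$(w_k,A_k)_{k\le K_1}\mapsto\Big(\sum_kw_kA_k^j\Big)_{0\le j\le2K_1-1}$$
has as its Jacobian a confluent Vandermonde matrix, with the derivative columns multiplied by the $w_k$. This matrix is invertible. So the weights and the $A_k$ are locally smooth functions of $\mathbf m$. The Vandermonde systems in the proof of Theorem 2 show that the remaining parameters are too. This contradiction proves (10).

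Given $T$, take the largest $n$ for which the bound $CT_n$ of Lemma 3 is at most $T$. Then $T_n\asymp T$. Let $\hat M_T\in\mathcal M_{K,\epsilon}$ minimize the distance between $\mathbf m$ and the vector of estimates $\tilde\mu_n$. If there is no such $n$, or epoch $n$ has not ended, choose $\hat M_T$ arbitrarily.

By (10), the error is at most a constant times the error in the moments. Since $I_\omega\ge I_{4K-2}$ for $\omega\le4K-2$, Lemma 3 and a union bound give the result. ∎

### Proof of Proposition 2

Use the segments (9) with $\kappa=1$, and start from the uniform distribution of $\theta$ on $\{1,\dots,K\}$. By the invertibility of the Jacobian above, there is a smooth curve of $K$-point distributions, indexed by small $\eta\ge0$, along which $\langle\theta^j\rangle$ is constant for $j\le2K-2$ and $\langle\theta^{2K-1}\rangle$ increases by $\eta$.

For small $\epsilon$, the corresponding markets $M_\eta$ lie in $\mathcal M_{K,\epsilon}$. They agree on all moments of depth less than $4K-2$, and $W(M_\eta,M_0)\asymp\eta$.

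Take $\eta=c\,I_{4K-2}(T)^{-1/2}$ with $c$ small. By Lemma 1, the divergence between the two logs of length $T$ is at most $1/2$ under every policy. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, in one of the two markets, any estimator errs by at least $W(M_\eta,M_0)/2$ with probability at least $1/4$. ∎

### Proof of Theorem 4

*Sufficiency.* Let $r\le1/4$. The class is the union of the compact sets on which $M\in\mathcal B_{1/l}$ and the three matrices of values of $q,\alpha,\alpha'$ have least singular value at least $1/l$. By Lemma 4, it suffices to show that the visible moments determine $M$ within the class.

For $u\in\{1,q_1,\dots,q_N\}$, the visible moments give $\langle uA_\sigma^2\rangle$ for every $\sigma$. Take $2\le l\le K+1$ and $K+3\le l'\le2K+2$, and place the products $l,1,l',K+2$ in positions $1,2,3,4$. Exchanging the first two changes $A_\sigma$ by $-(v_1-v_2)\alpha_l$. Exchanging the last two changes it by $-(v_3-v_4)\alpha'_{l'}$. The mixed second difference of $\langle uA_\sigma^2\rangle$ under these exchanges is therefore
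$$2(v_1-v_2)(v_3-v_4)\,\langle u\,\alpha_l\alpha'_{l'}\rangle.$$
Thus the matrices $D_u=\langle u\,\alpha\alpha'^\top\rangle$ are determined.

Let $U$ and $U'$ be the invertible matrices whose columns are the values of $\alpha$ and $\alpha'$ on the segments. Then $D_u=U\operatorname{diag}(w_ku_k)U'^\top$, and so
$$D_{q_i}D_1^{-1}=U\operatorname{diag}(q_{i,1},\dots,q_{i,K})U^{-1},$$
where $q_{i,k}$ is the quality of $i$ for segment $k$. The joint eigenvalues of these commuting matrices are the $K$ quality vectors, which are thus determined.

The quality vectors are linearly independent. Hence, for any function $f$ of the segment, the vector $\langle qf\rangle$ determines each $w_kf_k$. Taking $f=1$ gives the weights. Taking $f=A_\sigma$ gives $A_\sigma$ on each segment for every $\sigma$, and exchanges of two products then give every difference $a_i-a_1$. Next,
$$\langle q_ia_1\rangle=\langle q_ia_i\rangle-\langle q_i(a_i-a_1)\rangle$$
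is determined for every $i$, which gives $a_1$ on each segment. Finally, $z$ is recovered from $A_\sigma$.

*Necessity.* Let $r>1/4$. Every visible moment has depth at most $3$, so it is the average of a polynomial of degree at most $2$ in $Z=(a,q,z)$.

Take a full-rank market with weights $w$. Choose functions $1,\psi_1,\dots,\psi_{K-1}$ on $\{1,\dots,K\}$ that form an orthonormal basis of $L^2(w)$, and write $Z=\langle Z\rangle+\sum_l\mathbf c_l\psi_l$. For weights $w'$ close to $w$, Gram–Schmidt orthonormalization in $L^2(w')$ gives a nearby basis $1,\psi_1',\dots,\psi_{K-1}'$. Put
$$Z'=\langle Z\rangle+\sum_l\mathbf c_l\psi_l'.$$
Under $w'$, the vector $Z'$ has the same mean and covariance as $Z$ has under $w$. If $w'$ is close enough to $w$, it defines a full-rank market. In particular, $z$ remains zero if it was zero, and remains positive otherwise.

Different nearby $w'$ give different markets, and there is a continuum of them because $K\ge2$. By Theorem 1, all are indistinguishable from the original market. ∎
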